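\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}

\title{Matching the Optimal Categorical Feature Compression\\ with a Slightly Larger Vocabulary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memory needed to serve a categorical feature is proportional to its vocabulary size, so one wants the smallest vocabulary that retains a given amount of mutual information with the label. The usual approximation guarantees fix the size and give up part of the information. We instead ask an algorithm to retain \emph{at least as much} information as the best compression to $m$ values, and we bound the number of values it uses. For binary labels, we prove that the greedy algorithm for the submodular objective of Bateni et al.\ needs at most $2m-2$ values, for all $m$ at once, and that this bound is exact. The agglomerative information bottleneck needs at most $2m-1$. Both algorithms are thus within one bit of optimal on every input. For any fixed number of labels and any fixed $\eps>0$, we give a deterministic algorithm that needs only $\lceil(1+\eps)m\rceil$ values. On a vocabulary of size $n$ with counts from $N$ examples it takes time $O(n\log N)+m(\log N)^{O(1)}$, and it does not require label probabilities to be bounded away from zero. Its main ingredient is a theorem that cuts a Kullback--Leibler clustering into independent pieces, each with a constant number of centers, without increasing the divergence of any point.
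\end{abstract}

\section{Introduction}

A model that reads a categorical feature typically stores one embedding vector for each feature value. In click prediction there can be tens of millions of values, and these vectors make up most of the model. A standard remedy is to replace the feature $X$ by a function $Z$ of $X$ with few values, chosen to keep the mutual information $I(Z;C)$ with the label $C$ large. Let $\OPT_m$ be the most information that $m$ values can keep.

\citet{bateni} showed that for binary labels this objective is a submodular function of a set of cluster boundaries, and obtained $(1-1/e-\eps)\OPT_m$ in quasi-linear time. They left the multiclass case open. Their experiments raise a second question. The guarantee allows a loss of $37\%$, while the relative losses they measured lie between $9\times10^{-7}$ and $3\times10^{-9}$. At that scale, even a guarantee of $0.999\,\OPT_m$ would allow an algorithm to waste most of its vocabulary.

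We therefore measure an algorithm by the resource it spends. Say that a compression \emph{matches} $m$ if $I(Z;C)\ge\OPT_m$. Such a compression is as good as the optimum both in the information it keeps and in the information it loses. How many values does an efficient algorithm need in order to match $m$? Equivalently, how well can one approximate the smallest vocabulary that reaches a prescribed amount of information? Submodularity alone gives a factor logarithmic in the numerical range of the input \citep{wolsey}.

For binary labels we show that the two natural greedy algorithms need one extra bit. Adding the best boundary at each step matches $m$ with $2m-2$ values (Theorem~\ref{thm:split}), and on some inputs not with $2m-3$. Merging the cheapest pair at each step matches $m$ with $2m-1$ values (Theorem~\ref{thm:merge}). One run of either algorithm gives a nested family of vocabularies that has this guarantee for every $m$.

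For any fixed number of labels we show that an arbitrarily small fraction of a bit is enough: $\lceil(1+\eps)m\rceil$ values that match $m$ can be found in quasi-linear time (Theorem~\ref{thm:multi}). There are two obstacles. The Kullback--Leibler (KL) divergence is not comparable to a squared metric near the boundary of the simplex, which is where rare labels place the data. Also, matching leaves no room for the small relative errors of geometric approximation schemes. We use the fact that the divergence is a sum of unimodal functions of single coordinates. It follows that a constant-size grid between a point and its center serves the point at least as well as the center does. A small number of such grids cuts any solution into independent pieces at no loss (Theorem~\ref{thm:local}).

The results are theoretical, and we report no experiments. The two greedy algorithms are simple to implement. The multiclass algorithm is not practical as it stands, because the exponent of its $\log N$ factor grows quickly with the number of labels and with $1/\eps$.

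{\bf \noindent Organization.} The rest of this section covers earlier work and notation. Section~\ref{sec:binary} analyzes the greedy algorithms, and Section~\ref{sec:multi} presents the multiclass algorithm. The lemmas are proved in the supplement.

\subsection{Related Work}

{\bf Binary Labels:}
Some optimal compression consists of consecutive runs of the values sorted by posterior \citep{kurkoski}. Finding it is a fixed-link shortest path problem with Monge costs \citep{ast}, which \citet{chi} recently solved in $O(n\log n)$ time. So for a single $m$ the binary problem is settled. Optimal solutions for different $m$ need not be nested. The doubling method for incremental medians \citep{chrobak} makes them nested at a factor of $4$ in size. Our binary results give the factor $2$, and they give it for the greedy algorithms themselves.

{\bf Agglomerative Clustering:}
Greedy merging is used to cluster words \citep{baker,slonim} and to construct polar codes \citep{tal}. With $d$ labels its loss is $O(m^{-2/(d-1)})$, the best possible worst-case rate \citep{kartowsky}. That bound does not compare the algorithm with the optimum on the given input. For $k$-means on the line, \citet{grosswendt} prove that greedy merging (Ward's method) has cost within a constant factor of optimal.

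{\bf More Than Two Labels:}
The general problem is NP-hard \citep{mumey}, and the algorithm of \citet{dhillon} finds only a local optimum. \citet{chaudhuri} approximate the loss within $O(\log n)$. \citet{ackermann} approximate it within $1+\eps$, in time exponential in $m$, when all probabilities are bounded away from zero. \citet{cicalese} approximate $H(C\mid Z)$ within $O(\log^2\min\{d,m\})$. \citet{bhatt} bound the number of values that keep a constant fraction of $I(X;C)$. We know of no earlier polynomial-time algorithm that matches $m$ with $O(m)$ values, even for three labels.

{\bf Euclidean Clustering:}
The closest precedent for Theorem~\ref{thm:local} is the idea of \citet{bhattiprolu} of separating a Euclidean Voronoi diagram by inserting sites. \citet{bandyapadhyay} used it to show that local search with $(1+\eps)k$ centers has $k$-means cost within $1+\eps$ of optimal. We also borrow shifted quadtrees \citep{arora}, their derandomization by diagonal shifts \citep{chan}, the notion of a badly cut ball \citep{cohenaddad}, farthest-point orderings \citep{gonzalez}, and grid coresets \citep{harpeled,frahling}.

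\subsection{Notation}

The feature $X$ takes values in $\{1,\dots,n\}$ and the label $C$ in $\{1,\dots,d\}$. Let $w_x=\Pr[X=x]>0$, and let $p_x$ be the distribution of $C$ given $X=x$, called the \emph{posterior} of $x$. For a set $A$ of values, define $w(A)$ and $p_A$ in the same way from the event $X\in A$. With $D$ the KL divergence in nats, put
\[
\loss(A)=\sum_{x\in A}w_x\,D(p_x\,\|\,p_A).
\]
A compression $Z$ partitions the values into clusters, and $I(X;C)-I(Z;C)$ is the sum of their losses. We write $L_m=I(X;C)-\OPT_m$ for the least loss of at most $m$ clusters.

Values with equal posteriors can be merged at no loss, so we assume that posteriors are distinct. In running times, the joint probabilities are multiples of $1/N$, as when they come from $N\ge n$ examples. Arithmetic, logarithms and square roots take unit time. Distinct posteriors then differ by at least $N^{-2}$ in some coordinate. Let $\|\cdot\|$ be the $\ell_\infty$ norm, and take square roots coordinatewise. Since $D(p\,\|\,q)\ge\|\sqrt p-\sqrt q\|^2$, we get
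\begin{equation}\label{eq:gap}
\|\sqrt{p_x}-\sqrt{p_{x'}}\|\ge\frac1{2N^2}\quad(x\ne x'),
\qquad
\loss(A)\ge\frac1{16N^5}\quad(|A|\ge2).
\end{equation}

\section{Greedy Algorithms and Analysis}\label{sec:binary}

Throughout this section $d=2$. We first rewrite the objective as the weight of a family of intervals hit by a set of points. We then analyze greedy splitting and greedy merging using only this form.

\subsection{Objective Transformation}

Sort the values by $\Pr[C=1\mid X=x]$. A set $S\subseteq\{1,\dots,n-1\}$ of \emph{boundaries} defines $|S|+1$ clusters, where boundary $s$ separates value $s$ from value $s+1$. Let $F(S)$ be the information kept by this compression. We use two known facts. First, $\OPT_m=\max_{|S|\le m-1}F(S)$ \citep[Lemma~3]{kurkoski}. Second, $F$ is monotone and submodular \citep{bateni}: the \emph{gain} $F(S\cup\{s\})-F(S)$ is nonnegative and does not increase as $S$ grows. The next lemma is the standard density representation of a Monge matrix, applied to $F$.

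\begin{lemma}\label{lem:intervals}
There are nonnegative weights on the intervals $[i,j]$, $1\le i\le j\le n-1$, such that $F(S)$ is the total weight of the intervals that contain a point of $S$.
\end{lemma}

\subsection{Greedy Splitting}

\emph{Greedy splitting} starts from $S=\emptyset$ and repeatedly adds a boundary of largest gain, breaking ties arbitrarily.

\begin{theorem}[One extra bit]\label{thm:split}
For every $m\ge2$, greedy splitting matches $m$ by the time it has $2m-2$ clusters.
\end{theorem}

\begin{proof}
If $2m-2\ge n$, the algorithm reaches the lossless compression in time. Otherwise let $G$ be its first $2m-3$ boundaries, and let $\lambda\ge0$ be the largest gain available afterwards. Every point of $G$ had gain at least $\lambda$ when it was chosen.

A \emph{cell} is an open interval $J=(a,b)$ whose ends are consecutive in $S\cup\{0,n\}$ at some time during this run. Let $F_J(T)$ be the weight of the intervals that lie inside $J$ and are hit by $T$. Put $\phi(0)=0$ and $\phi(k)=2k-1$ for $k\ge1$. We claim that for every cell $J$ and every set $O$ of boundaries in $J$,
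\begin{equation}\label{eq:split}
F_J(G)-F_J(O)\ \ge\ \lambda\big(|G\cap J|-\phi(|O|)\big).
\end{equation}
The theorem follows by taking $J=(0,n)$ and an optimal $O$ of size $m-1$.

We use induction on $|G\cap J|$. If $G\cap J=\emptyset$, each point of $J$ hits weight at most $\lambda$ inside $J$. So $F_J(O)\le\lambda|O|\le\lambda\phi(|O|)$.

Otherwise let $s$ be the first boundary chosen in $J$, and let $J_1,J_2$ be the two cells it creates. By the greedy rule, $F_J(\{s\})\ge\lambda$, and $F_J(\{s\})\ge F_J(\{o\})$ for all $o\in J$. If $O=\emptyset$, then \eqref{eq:split} follows from $F_J(G)=F_J(\{s\})+F_{J_1}(G)+F_{J_2}(G)$ and induction.

Suppose next that $O$ is nonempty and lies strictly on one side of $s$. Let $o$ be its point nearest to $s$, and replace $o$ by $s$. Every interval that contains $s$ but not $o$ was missed before and is now hit. Every interval that stops being hit contains $o$ but not $s$. Inside $J$ the first family weighs at least as much as the second, because $F_J(\{s\})\ge F_J(\{o\})$. So the replacement does not decrease $F_J(O)$.

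We may thus assume that $s\in O$, or that $O_1=O\cap J_1$ and $O_2=O\cap J_2$ are both nonempty. In both cases $\phi(|O_1|)+\phi(|O_2|)\le\phi(|O|)-1$. Since $G$ hits every interval that contains $s$, induction gives
\[
F_J(G)-F_J(O)\ \ge\ \sum_{i=1,2}\big(F_{J_i}(G)-F_{J_i}(O_i)\big)
\ \ge\ \lambda\big(|G\cap J|-1-(\phi(|O|)-1)\big).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:tight}
For every $m\ge2$ there is an input on which greedy splitting with $2m-3$ clusters does not match $m$.
\end{proposition}

\begin{proof}
We use unnormalized weights and name each value by its posterior $\theta\in(0,1)$. The rightmost value $\theta_\infty$ has infinite weight for now. This means that a cluster containing it has loss $\sum w_xD(\theta_x\|\theta_\infty)$, summed over its other members.

For each $k\ge1$ we build an input with $2k$ values, of which $2k-2$ form adjacent pairs of \emph{twins}. Let $\tau$ be the total loss of the twin pairs, and let $\kappa$ be the least loss of any other adjacent pair. We maintain $\tau<\kappa$. For $k=1$, take one value to the left of $\theta_\infty$.

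Given the $k$-th input, let $\theta$ be its leftmost value and $w$ the weight of that value. Add a twin $\theta-\delta$ of weight $w$. Further left, add a value $\theta_0$ of weight $\Omega$, where
\[
D(\theta-\delta/2\,\|\,\theta_0)=D(\theta-\delta/2\,\|\,\theta_\infty).
\]
Such a $\theta_0\in(0,\theta-\delta)$ exists for small $\delta$. The function $D(\cdot\|\theta_0)-D(\cdot\|\theta_\infty)$ is affine and increasing, and it vanishes between the new twins. So for large $\Omega$, the unique best first boundary separates these twins. It leaves the pair $\{\theta_0,\theta-\delta\}$ on the left and the $k$-th input on the right.

Let $\Omega\to\infty$ and then $\delta\to0$. The loss of the new twins tends to $0$, and the loss of $\{\theta_0,\theta-\delta\}$ tends to $wD(\theta\|\theta_\infty)$. The latter is at least the loss of $\theta$ with its right neighbor, hence at least $\kappa$. So $\tau<\kappa$ is preserved for suitable $\delta$ and $\Omega$.

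Take $k=m-1$. All the inequalities used are strict, so they survive when $\theta_\infty$ gets a large finite weight and the data are made rational. Each boundary between twins is chosen before the boundary to its left, so the last of the $2k-1$ boundaries does not separate twins. With $2k-1=2m-3$ clusters the algorithm therefore loses at least $\kappa$. Merging just the twins gives $m$ clusters and loses $\tau<\kappa$.
\end{proof}

Theorem~\ref{thm:split} needs the best boundary at each step. It does not cover the sampled and thresholded variants that \citet{bateni} use for speed. However, the exact rule is itself fast.

\begin{proposition}\label{prop:time}
The whole greedy sequence can be computed in $O(n\log^2N)$ time.
\end{proposition}

\begin{proof}
With prefix sums, the best boundary in a cluster is found in time linear in its size. We keep these boundaries in a heap. It remains to show that the tree of splits has depth $O(\log^2N)$.

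Theorem~1 of \citet{bhatt} states that if a feature has $\beta>0$ bits of information about a binary label, then some two-valued function of it keeps at least $\beta/(208\max\{1,\log_2(1/\beta)\})$ bits. Apply this conditionally on $X\in A$, for a cluster with $|A|\ge2$. Here $\beta\ge\loss(A)\ge1/(16N^5)$. So the best split removes an $\Omega(1/\log N)$ fraction of $\loss(A)$. The loss starts below $1$, and \eqref{eq:gap} bounds it from below, which gives the depth bound.
\end{proof}

\subsection{Greedy Merging}

\emph{Greedy merging} starts from singletons and repeatedly merges the two clusters whose union increases the loss least. This is the agglomerative information bottleneck of \citet{slonim}. The cost of merging $A$ and $B$ is
\[
\min_q\big[w(A)D(p_A\|q)+w(B)D(p_B\|q)\big],
\]
and the minimum is attained at $q=p_{A\cup B}$.

The cheapest pair is always adjacent. Indeed, suppose that $E$ lies between $A$ and $B$, say with $p_E$ between $p_A$ and $p_{A\cup B}$. Then merging $A$ and $E$ costs at most $w(A)D(p_A\|p_E)\le w(A)D(p_A\|p_{A\cup B})$, which is less than the cost of merging $A$ and $B$. So the algorithm starts with all boundaries and repeatedly removes one whose removal decreases $F$ least. With a heap this takes $O(n\log n)$ time.

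\begin{theorem}\label{thm:merge}
For every $m\ge2$, greedy merging matches $m$ as long as at least $2m-1$ clusters remain.
\end{theorem}

\begin{proof}
Call an interval \emph{private} to $x$, at a given time, if $x$ is the only surviving boundary in it. It then stays private to $x$ until $x$ is removed. The cost of removing $x$ is the weight of its private intervals.

Let $S$ be the surviving set, with $|S|\ge2m-2$, and let $\lambda$ be the least cost of a removal from $S$. For $x\notin S$, let $r(x)$ be the cost paid when $x$ was removed. Costs only grow with time, so $r(x)\le\lambda$. Let $O$ be an optimal set of $m-1$ boundaries.

{\bf Intervals hit by $O$ and not by $S$.}
Fix $o\in O\setminus S$. Put $x_0=o$, and let $x_{j+1}$ be the next surviving boundary to the right of $x_j$ when $x_j$ is removed. Stop before reaching $S\cup\{n\}$, and call the last term $o^+$. Define a sequence to the left, ending at $o^-$, in the same way. If an interval contains $o$ and misses $S$, its last surviving point belongs to one of the two sequences.

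Let $e_j$ be the weight of the intervals that contain $o$ and whose last surviving point is $x_j$. Then $e_0=r(x_0)$. For $j\ge1$, consider the intervals private to $x_j$ just before $x_{j-1}$ is removed. They weigh at least $r(x_{j-1})$, since $x_{j-1}$ was a cheapest choice. They miss $x_{j-1}$, and hence they miss $o$. Therefore
\[
r(x_j)\ge r(x_{j-1})+e_j .
\]
Summing gives $\sum_je_j\le r(o^+)$. So the intervals that contain $o$ and miss $S$ weigh at most $r(o^-)+r(o^+)$. Call these two terms the \emph{debts} of $o$. Each is at most $\lambda$.

{\bf Intervals hit by $S$ and not by $O$.}
The \emph{credit} of $s\in S\setminus O$ is the weight of the intervals that meet $S\cup O$ only in $s$. If the predecessor of $s$ in $S\cup O$ is some $o\in O\setminus S$, assign the debt $r(o^+)$ to $s$. If its successor is some $o\in O\setminus S$, assign $r(o^-)$ to $s$. No debt is assigned twice.

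If $s$ has no debt, its credit is its current removal cost, which is at least $\lambda$. Otherwise consider the earliest removal that defines one of its debts. Just before that removal, the intervals private to $s$ meet $S\cup O$ only in $s$, and they weigh at least that debt. So in every case, if $s$ has $j\in\{0,1,2\}$ debts, its credit minus its debts is at least $(1-j)\lambda$.

There are $2|O\setminus S|$ debts in all, and each unassigned debt is at most $\lambda$. Hence
\[
F(S)-F(O)\ \ge\ \lambda\big(|S\setminus O|-2|O\setminus S|\big)\ \ge\ \lambda\big(|S|-2|O|\big)\ \ge\ 0.\qedhere
\]
\end{proof}

The proofs of both theorems use only Lemma~\ref{lem:intervals}. They therefore apply when several features share a budget of boundaries and the objective is the sum of their mutual informations, as in the experiments of \citet{bateni}: place the features side by side on the line. They also apply to other clustering costs with this representation, such as $k$-means on the line.

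\section{Multiclass Algorithm and Analysis}\label{sec:multi}

We now fix any number $d$ of labels and any $\eps\in(0,1)$. All hidden constants, including those in exponents, may depend on $d$ and $\eps$. We first restate the problem in terms of centers. We then show that every set of centers can be made local, reduce the input to $m(\log N)^{O(1)}$ values, and search the local solutions by dynamic programming.

\subsection{Objective Transformation}

Represent the value $x$ by the point $z_x=\sqrt{p_x}\in[0,1]^d$. For $z,o\in[0,\infty)^d$, define
\[
\Psi(z,o)=\sum_{c=1}^d\psi(z_c,o_c),\qquad \psi(s,t)=s^2\ln\frac{s^2}{t^2}-s^2+t^2,
\]
where $\psi(0,t)=t^2$, and $\psi(s,0)=\infty$ for $s>0$. For a set $O$ of \emph{centers}, let $\Psi(z,O)=\min_{o\in O}\Psi(z,o)$. Minimizing in each coordinate shows that $\sum_{x\in A}w_x\Psi(z_x,o)$ is least at $o=\sqrt{p_A}$, where it equals $\loss(A)$. Hence
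\[
L_m=\min_{|O|\le m}\ \sum_xw_x\Psi(z_x,O),
\]
and the minimum is attained in $[0,1]^d$. A center need not be the square root of a distribution, so its coordinates can be moved one at a time.

\begin{lemma}\label{lem:psi}
The function $\psi$ has the following properties.
\begin{enumerate}
\item[(i)] If $u$ lies between $s$ and $t$, then $\psi(s,t)\ge\psi(s,u)+(t-u)^2$. In particular, $\psi(s,t)\ge(t-s)^2$.
\item[(ii)] If $t\ge s$, then $\psi(s,t)\le2(t-s)^2$.
\item[(iii)] Let $\eta,\theta\in(0,1]$ and $K=4+4\ln(1/\eta)$. For $s,s'\in[0,1]$ and $t\in[\eta,1]$,
\[\psi(s',t)\le(1+\theta)\psi(s,t)+K^2(s-s')^2/\theta.\]
\end{enumerate}
\end{lemma}

The next lemma says that a grid lying across the way from a point to a center makes that center unnecessary for the point. It has no error term.

\begin{lemma}\label{lem:grid}
Let $Y\subseteq[0,\infty)^d$ be a closed axis-parallel box with sides at most $h$. There is a set $\Gamma(Y)$ of at most $b=(\lceil16\sqrt{2d}\rceil+1)^d$ centers with the following property. If the segment from $z$ to $o$ contains a point $y\in Y$ with $\|y-o\|\ge h/16$, then $\Psi(z,\Gamma(Y))\le\Psi(z,o)$.
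\end{lemma}

When we apply this lemma to a cube, we mean the part of its closure in $[0,\infty)^d$, with $h$ the side of the cube. We write $B(a,r)$ for the closed $\ell_\infty$ ball.

\subsection{Making the Centers Local}

For a \emph{shift} $\sigma\in(0,1)$, take the root cube $[-\sigma,2-\sigma)^d$ and divide it recursively into $2^d$ half-open cubes. The interior of the root contains $[0,1]^d$. Let $\M$ be a finite family of cubes of this quadtree that includes the root. The \emph{holes} of $Q\in\M$ are the maximal members of $\M$ strictly inside $Q$. The \emph{region} $R(Q)$ is $Q$ with its holes removed. The regions partition the root.

\begin{theorem}[Localization]\label{thm:local}
There are an integer $f\ge2$ and a finite set $\Sigma$ of shifts, depending only on $d$ and $\eps$, with the following property. For every set $O\subseteq[0,1]^d$ of $k\ge1$ centers there is a shift in $\Sigma$ for which every finite family $\M_0$ of cubes that includes the root extends to a finite family $\M$, with sets of centers $(O_Q)_{Q\in\M}$, such that:
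\begin{enumerate}
\item[(a)] every $Q\in\M$ has at most $f$ holes, and $|O_Q|\le f$;
\item[(b)] $\sum_{Q\in\M}|O_Q|\le(1+\eps)k+f|\M_0|$;
\item[(c)] $\Psi(z,O_Q)\le\Psi(z,O)$ for every $Q\in\M$ and every $z\in R(Q)\cap[0,1]^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{scale} is a number $2^{-i}$ with $i\ge0$ an integer. We use a scale $\gamma\le1/8$ and an integer $r\ge2$, both fixed below.

{\bf Sites.}
Order $O$ so that each point is a farthest one from the set of its predecessors. Let $\rho(o)$ be that distance, with $\rho=\infty$ for the first point. For a scale $g$, put $O^g=\{o\in O:\rho(o)>g\}$. The points of $O^g$ are more than $g$ apart, and every point of $O$ is within $g$ of one of them. In particular, a closed cube of side $jg$, for an integer $j$, contains at most $j^d$ points of $O^g$.

A \emph{site} is a pair $(a,g)$ with $a\in O^g$. Its radius and its grid are
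\[
\kappa(a,g)=\max\{\|o-a\|:o\in O\cap B(a,g)\},\qquad
\Gamma(a,g)=\Gamma\big(B(a,2\kappa(a,g))\big).
\]
For $o\in O\cap B(a,g)$ we have
\begin{equation}\label{eq:shield}
\|z-o\|\ge\kappa(a,g)/4\quad\Longrightarrow\quad\Psi(z,\Gamma(a,g))\le\Psi(z,o).
\end{equation}
This is Lemma~\ref{lem:grid} with $h=4\kappa(a,g)$, applied to the point of the segment at distance $\kappa(a,g)/4$ from $o$.

A site is \emph{branching} if some $o'\in O$ has $g<\|o'-a\|\le5g$. There are at most $3\cdot12^dk$ branching sites. To see this, take $a'\in O^g$ within $g$ of $o'$. Then $a'\ne a$ and $\|a-a'\|\le6g$. Charge the site to the later of $a$ and $a'$, say $u$, which has $g<\rho(u)\le6g$. A given $u$ is charged at no more than three scales. At each scale it is charged only by points of $O^g\cap B(u,6g)$, and there are at most $12^d$ of these.

{\bf The shift.}
Let $\nu=1/\gamma+1$, which is odd, and let $\Sigma=\{(j+\frac12)/\nu:0\le j<\nu\}$. The \emph{walls} of scale $\ell$ are the hyperplanes $y_c\equiv-\sigma\pmod\ell$. A wall of scale $\ell$ is also a wall of every smaller scale. A site $(a,g)$ is \emph{bad} if it is branching, $g\le\gamma$, and $B(a,3g)$ meets a wall of scale $g/\gamma$.

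Since $\nu$ is odd, the $\nu$ shifts are equally spaced modulo every scale. So in each coordinate, a given site meets such a wall for at most $\lfloor6\gamma\nu\rfloor+1=7$ shifts. By averaging, we can fix a shift with at most $21d\,12^d\gamma k$ bad sites.

{\bf The family $\M$.}
For each bad site $(a,g)$, put a token on every quadtree cube of side $g$ whose closure meets $B(a,3g)$. This uses at most $8^d$ tokens per site and puts at most $7^d$ on any cube. For each $o\in O$, also put a token on a cube that contains $o$. Choose these last cubes to be distinct, of equal size, and smaller than all the cubes in $\M_0$ and all those with site tokens. Fix $\gamma$ so small that
\begin{equation}\label{eq:gamma}
b\cdot8^d\cdot21d\,12^d\gamma\le\eps/2 .
\end{equation}
There are then at most $2k$ tokens.

Process the quadtree upwards from the level of the smallest cubes with tokens. The \emph{load} of a cube is the number of tokens on it, plus the number of its children in $\M$, plus the loads of its other children. Put the cube in $\M$ if it belongs to $\M_0$ or has load at least $r$.

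A token is \emph{owned} by the smallest member of $\M$ that contains the token's cube. The load of $Q\in\M$ counts its holes and the tokens it owns, and is at most $7^d+2^dr$. These loads sum to at most $2k+|\M|$. Hence $r(|\M|-|\M_0|)\le2k+|\M|$, which gives
\begin{equation}\label{eq:M}
|\M|\le4k/r+2|\M_0|.
\end{equation}

{\bf The centers.}
Let $P\in\M$ be a cube other than the root, with side $\ell$. Its \emph{guards} are the points of $\Gamma(P)$, together with the points of $\Gamma(a,g)$ for every site such that $\gamma\ell<g\le\ell$ and $B(a,3g)$ meets the closure of $P$. Each scale contributes at most $(7/\gamma)^d$ such sites. So $P$ has at most
\[
A=b\big(1+(7/\gamma)^d\log_2(1/\gamma)\big)
\]
guards. Let $O_Q$ consist of
\begin{itemize}
\item the points of $O\cap R(Q)$, which are those whose tokens $Q$ owns;
\item the grid $\Gamma(a,g)$ of each bad site with a token that $Q$ owns;
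\item the guards of $Q$ and of its holes.
\end{itemize}
Take $r=\lceil16A/\eps\rceil$. The guards of each cube are used at most twice. So by \eqref{eq:gamma} and \eqref{eq:M},
\[
\sum_Q|O_Q|\le k+\eps k/2+2A|\M|\le(1+\eps)k+4A|\M_0|.
\]
Thus (a) and (b) hold with $f=A(7^d+2^dr+1)$.

{\bf Proof of (c).}
Let $z\in R(Q)\cap[0,1]^d$ and $o\in O$. We show that $\Psi(z,O_Q)\le\Psi(z,o)$. If $o\in R(Q)$, then $o\in O_Q$. Otherwise the segment from $z$ to $o$ contains a point $y$ on the boundary of $R(Q)$. This point lies on the boundary of a cube $P$ that is either $Q$ or a hole of $Q$. The cube $P$ is not the root, because $y\in[0,1]^d$. Let $\ell$ be its side, and put $\delta=\|y-o\|$. If $\delta\ge\ell/16$, we are done by Lemma~\ref{lem:grid}, since $\Gamma(P)\subseteq O_Q$.

Suppose that $\delta<\ell/16$. Let $g$ be the largest scale at most $\ell$ such that
\begin{equation}\label{eq:g}
O\cap B(o,2g)\subseteq B(o,2\delta).
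\end{equation}
All small enough scales satisfy \eqref{eq:g}, and so does every scale at most $\delta$. Hence $g$ exists and $g>\delta/2$. Choose $a\in O^g$ within $g$ of $o$. By \eqref{eq:g}, the whole of $O\cap B(a,g)$, including $a$, lies in $B(o,2\delta)$. So $\kappa(a,g)\le4\delta\le4\|z-o\|$. By \eqref{eq:shield}, it suffices to show that $\Gamma(a,g)\subseteq O_Q$.

We have $\|a-y\|\le g+\delta<3g$. If $g>\gamma\ell$, then $\Gamma(a,g)$ consists of guards of $P$.

If $g\le\gamma\ell$, then the scale $2g\le\ell$ violates \eqref{eq:g}, while $g$ satisfies it. So some $o'\in O$ has $2g<\|o'-o\|\le4g$, and $(a,g)$ is branching. The point $y$ lies on a wall of scale $\ell\ge g/\gamma$, so $(a,g)$ is bad. As $y$ is in the closure of $R(Q)$, some quadtree cube of side $g$ meets $R(Q)$ and has $y$ in its closure. That cube carries a token of $(a,g)$. It lies in $Q$ and is contained in no hole of $Q$, so $Q$ owns the token. Again $\Gamma(a,g)\subseteq O_Q$.
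\end{proof}

\subsection{Reducing the Input}

The following coreset has a small relative error. The corollary removes the error by spending a few extra clusters.

\begin{lemma}\label{lem:group}
Let $m<n$ and $\delta\in(0,1/2]$. In time $O(n\log N)+m(\delta^{-1}\log N)^{O(1)}$, the values can be partitioned into at most $m(\delta^{-1}\log N)^{O(1)}$ groups with the following property. For every $k\ge m$, some compression with at most $k$ clusters keeps every group whole and has loss at most $L_k+\delta L_m$.
\end{lemma}

\begin{corollary}\label{cor:reduce}
Let $m<n$ and $k=m+\lceil\eps m/4\rceil$. In time $O(n\log N)+m(\log N)^{O(1)}$ we can compute a function $X'$ of $X$, with $m(\log N)^{O(1)}$ values, whose best compression to $k$ values keeps at least $\OPT_m$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:group}, with $\delta=1/2$ and $n$ clusters, shows that the groups themselves have loss at most $L_m/2$. So for an explicit $W_0=m(\log N)^{O(1)}$ with $W_0\ge m$, some list $O'$ of $W_0$ centers has cost at most $L_m/2$.

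Let $O$ be an optimal set of $m$ centers, and add to it $j=k-m$ members of $O'$ chosen uniformly without replacement. The best member of $O'$ for a given point is added with probability $j/W_0$. Taking expectations,
\[
L_k\le L_m-\frac j{W_0}\sum_xw_x\big(\Psi(z_x,O)-\Psi(z_x,O')\big)\le\Big(1-\frac{\eps m}{8W_0}\Big)L_m .
\]
Now apply Lemma~\ref{lem:group} with $\delta=\eps m/(8W_0)$, and let $X'$ be the group of $X$. Some compression of $X'$ to $k$ values has total loss at most $L_k+\delta L_m\le L_m$.
\end{proof}

\subsection{The Algorithm}

From here on, points and losses refer to $X'$, after merging any equal posteriors. Let $W$ be its number of values. Its probabilities are still multiples of $1/N$, so by \eqref{eq:gap} every quadtree separates its points at depth $O(\log N)$. Let $f$ and $\Sigma$ be given by Theorem~\ref{thm:local} with $\eps/8$ in place of $\eps$. Algorithm~\ref{alg} has four components.

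{\bf Few Clusters:}
Let $E(A,t)$ be the least loss of a partition of $A$ into at most $t$ clusters. Centers with positive coordinates come arbitrarily close to this loss, and there are finitely many partitions. So some optimal partition sends each point to the first best center in a list of such centers. The difference $\Psi(\sqrt p,o)-\Psi(\sqrt p,o')$ is affine in $p$, so each of its clusters is cut out by fewer than $t$ halfspaces. As in \citet{inaba}, enumerating these partitions computes $E(A,t)$ in time $|A|^{O(dt^2)}$.

{\bf Blocks:}
Put $\beta=\lceil8fW/(\eps m)\rceil=(\log N)^{O(1)}$. Process the quadtree upwards. Put a cube in $\M_0$ if it contains at least $\beta$ points that lie in no smaller member of $\M_0$, and finally add the root. The nonempty point sets of the regions of $\M_0$ are the \emph{blocks}. Each has at most $2^d\beta$ points. If $m\ge8f/\eps$, then
\begin{equation}\label{eq:M0}
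f|\M_0|\le f(W/\beta+1)\le\eps m/4 .
\end{equation}
There is one exception. If $2^d\beta>\eps m/4$, then $m$ and $W$ are themselves $(\log N)^{O(1)}$, and we let $\M_0$ contain only the root. Again $f|\M_0|\le\eps m/4$. In both cases every block has $(\log N)^{O(1)}$ points.

{\bf Dynamic Program:}
For a block $U$, the nonempty intersections of $U$ with quadtree cubes form a laminar family $\mathcal L$ of fewer than $2|U|$ sets. For $A\in\mathcal L$ and $1\le t\le|U|$, compute
\begin{equation}\label{eq:dp}
T(A,t)=\min\Big\{E\Big(A\setminus\bigcup_{i=1}^jA_i,\ t_0\Big)+\sum_{i=1}^jT(A_i,t_i)\Big\}.
\end{equation}
The minimum is over $0\le j\le f$, disjoint proper subsets $A_1,\dots,A_j\in\mathcal L$ of $A$, and budgets with $0\le t_0\le f$ and $t_0+\dots+t_j\le t$. Here $E(\emptyset,0)=0$, and $E(A,0)=\infty$ for nonempty $A$. The table takes time $|U|^{O(1)}$. Each entry comes with a partition of $A$ into at most $t$ clusters that has that loss.

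{\bf Sharing the Budget:}
Let $m'=\lfloor(1+3\eps/4)m\rfloor$. If there is one block $U$, give it the budget $t_U=\min\{m',|U|\}$. Otherwise, form the lower convex envelope of each nonincreasing function $T(U,\cdot)$. Start with $t_U=1$ for all $U$. Take whole segments of the envelopes, steepest first, until $\sum_Ut_U\ge m'$ or none remain.

This is the greedy solution of a fractional knapsack problem, with its last segment rounded up. Every $t_U$ ends at a vertex of its envelope, where the envelope equals $T(U,\cdot)$. So $\sum_UT(U,t_U)$ is at most the loss of any allocation of total budget $m'$. Moreover, $\sum_Ut_U\le m'+2^d\beta\le(1+\eps)m$.

\begin{algorithm}[t]
\caption{Multiclass vocabulary compression}\label{alg}
\begin{algorithmic}[1]
\STATE If $n\le m$, return $X$.
\STATE Compute $X'$ and $k$ by Corollary~\ref{cor:reduce}.
\STATE If $m<8f/\eps$, return an optimal compression of $X'$ to $k$ values, found by enumeration.
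\FOR{each shift in $\Sigma$}
\STATE Form the blocks and fill the table \eqref{eq:dp} for each.
\STATE Share the budget $m'$ among the blocks and combine their partitions.
\ENDFOR
\STATE Return the compression of least loss.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:multi}
Fix $d\ge2$ and $\eps\in(0,1)$. For every input with $d$ labels and every $m\ge1$, Algorithm~\ref{alg} returns a compression $Z$ with at most $\lceil(1+\eps)m\rceil$ values and
\[
I(Z;C)\ge\OPT_m .
\]
It is deterministic and runs in time $O(n\log N)+m(\log N)^{O(1)}$.
\end{theorem}

\begin{proof}
Assume $m<n$. If $m<8f/\eps$, then $k\le\lceil(1+\eps)m\rceil$ is a constant, and the claim follows from Corollary~\ref{cor:reduce}. Otherwise the size bound was shown above. There are $O(1)$ shifts, each with $O(m)$ blocks of size $(\log N)^{O(1)}$, which gives the running time.

Let $O$ be an optimal set of at most $k$ centers for $X'$. Take the shift that Theorem~\ref{thm:local} gives for $O$, and apply the theorem to the family $\M_0$ that the algorithm builds for this shift. Assign each point of $R(Q)$ to its best center in $O_Q$. By (c), the resulting partition has loss at most the cost of $O$. By (b), \eqref{eq:M0} and $m\ge16/\eps$, its number of clusters is at most
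\[
(1+\eps/8)(m+\eps m/4+1)+\eps m/4\le(1+3\eps/4)m,
\]
and hence at most $m'$.

Since $\M\supseteq\M_0$, each cluster lies in one block $U$. The points of $U$ in $R(Q)$ are those of $U\cap Q$ outside the sets $U\cap P$, for the holes $P$ of $Q$. So by (a), the partition of $U$ is among those considered by \eqref{eq:dp}, once empty holes and empty regions are skipped. The algorithm therefore loses at most the cost of $O$. By Corollary~\ref{cor:reduce}, it keeps at least $\OPT_m$.
\end{proof}

\begin{corollary}
For fixed $d$ and $\eps$, suppose that a target amount of information can be reached with $m^*$ values. Then a compression that reaches it with at most $\lceil(1+\eps)m^*\rceil$ values can be found in time $n(\log N)^{O(1)}$, without knowing $m^*$.
\end{corollary}

\begin{proof}
Binary search finds an $m$ for which Algorithm~\ref{alg} reaches the target, and such that either $m=1$ or it fails for $m-1$. It never fails for $m\ge m^*$, so $m\le m^*$.
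\end{proof}

\section{Conclusion}

A slightly larger vocabulary is enough for fast algorithms to keep all the information of an optimal compression. For binary labels, greedy splitting and greedy merging need at most twice as many values. For any fixed number of labels, a factor of $1+\eps$ can be reached in quasi-linear time. We have not determined whether greedy merging matches $m$ with $O(m)$ values when there are three or more labels. A positive answer would give a practical counterpart to Theorem~\ref{thm:multi}.

\begin{thebibliography}{99}\small
\bibitem[Ackermann et~al.(2010)]{ackermann} M.~R. Ackermann, J.~Bl\"omer, and C.~Sohler. Clustering for metric and nonmetric distance measures. \emph{ACM Trans. Algorithms}, 2010.
\bibitem[Aggarwal et~al.(1994)]{ast} A.~Aggarwal, B.~Schieber, and T.~Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. \emph{Discrete Comput. Geom.}, 1994.
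\bibitem[Arora(1998)]{arora} S.~Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{J. ACM}, 1998.
\bibitem[Baker and McCallum(1998)]{baker} L.~D. Baker and A.~K. McCallum. Distributional clustering of words for text classification. In \emph{SIGIR}, 1998.
\bibitem[Bandyapadhyay and Varadarajan(2016)]{bandyapadhyay} S.~Bandyapadhyay and K.~Varadarajan. On variants of $k$-means clustering. In \emph{SoCG}, 2016.
\bibitem[Bateni et~al.(2019)]{bateni} M.~Bateni, L.~Chen, H.~Esfandiari, T.~Fu, V.~S. Mirrokni, and A.~Rostamizadeh. Categorical feature compression via submodular optimization. In \emph{ICML}, 2019. arXiv:1904.13389.
\bibitem[Bhatt et~al.(2018)]{bhatt} A.~Bhatt, B.~Nazer, O.~Ordentlich, and Y.~Polyanskiy. Information-distilling quantizers. arXiv:1812.03031, 2018.
\bibitem[Bhattiprolu and Har-Peled(2016)]{bhattiprolu} V.~Bhattiprolu and S.~Har-Peled. Separating a Voronoi diagram via local search. In \emph{SoCG}, 2016.
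\bibitem[Chan(1998)]{chan} T.~M. Chan. Approximate nearest neighbor queries revisited. \emph{Discrete Comput. Geom.}, 1998.
\bibitem[Chaudhuri and McGregor(2008)]{chaudhuri} K.~Chaudhuri and A.~McGregor. Finding metric structure in information theoretic clustering. In \emph{COLT}, 2008.
\bibitem[Chi and Lian(2026)]{chi} S.~Chi and J.~Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
\bibitem[Chrobak et~al.(2008)]{chrobak} M.~Chrobak, C.~Kenyon, J.~Noga, and N.~E. Young. Incremental medians via online bidding. \emph{Algorithmica}, 2008.
\bibitem[Cicalese et~al.(2019)]{cicalese} F.~Cicalese, E.~Laber, and L.~Murtinho. New results on information theoretic clustering. In \emph{ICML}, 2019.
\bibitem[Cohen-Addad et~al.(2021)]{cohenaddad} V.~Cohen-Addad, A.~E. Feldmann, and D.~Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. \emph{J. ACM}, 2021.
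\bibitem[Dhillon et~al.(2003)]{dhillon} I.~S. Dhillon, S.~Mallela, and R.~Kumar. A divisive information-theoretic feature clustering algorithm for text classification. \emph{JMLR}, 2003.
\bibitem[Frahling and Sohler(2005)]{frahling} G.~Frahling and C.~Sohler. Coresets in dynamic geometric data streams. In \emph{STOC}, 2005.
\bibitem[Gonzalez(1985)]{gonzalez} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 1985.
\bibitem[Gro{\ss}wendt et~al.(2019)]{grosswendt} A.~Gro{\ss}wendt, H.~R\"oglin, and M.~Schmidt. Analysis of Ward's method. In \emph{SODA}, 2019.
\bibitem[Har-Peled and Mazumdar(2004)]{harpeled} S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{STOC}, 2004.
\bibitem[Inaba et~al.(1994)]{inaba} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. In \emph{SoCG}, 1994.
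\bibitem[Kartowsky and Tal(2017)]{kartowsky} A.~Kartowsky and I.~Tal. Greedy-merge degrading has optimal power-law. arXiv:1703.04923, 2017.
\bibitem[Kurkoski and Yagi(2014)]{kurkoski} B.~M. Kurkoski and H.~Yagi. Quantization of binary-input discrete memoryless channels. \emph{IEEE Trans. Inform. Theory}, 2014.
\bibitem[Mumey and Gedeon(2003)]{mumey} B.~Mumey and T.~Gedeon. Optimal mutual information quantization is NP-complete. In \emph{Neural Information Coding}, 2003.
\bibitem[Slonim and Tishby(1999)]{slonim} N.~Slonim and N.~Tishby. Agglomerative information bottleneck. In \emph{NIPS}, 1999.
\bibitem[Tal and Vardy(2013)]{tal} I.~Tal and A.~Vardy. How to construct polar codes. \emph{IEEE Trans. Inform. Theory}, 2013.
\bibitem[Wolsey(1982)]{wolsey} L.~A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. \emph{Combinatorica}, 1982.
\end{thebibliography}

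\appendix
\section{Supplement}
\subsection{Proof of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:intervals}]
Let $c(a,b)=\loss(\{a+1,\dots,b\})$, so that $c(a,a)=c(a,a+1)=0$. Give $[i,j]$ the weight
\[
\mu[i,j]=\big(c(i-1,j+1)-c(i,j+1)\big)-\big(c(i-1,j)-c(i,j)\big).
\]
For $i=j$ this is $c(i-1,i+1)\ge0$. For $i<j$ it is the gain of $i$ between the boundaries $i-1$ and $j+1$, minus its gain after $j$ is added. This is nonnegative by submodularity.

Telescoping in $j$ and then in $i$ gives $\sum_{a<i\le j<b}\mu[i,j]=c(a,b)$. So the total weight is $c(0,n)=I(X;C)$, and the intervals missed by $S$ weigh $I(X;C)-F(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
We have $\psi(s,s)=0$ and $\partial_t\psi(s,t)=2(t-s)(1+s/t)$. The last factor is at least $1$. So moving the second argument from $u$ to $t$ increases $\psi$ by at least $(t-s)^2-(u-s)^2\ge(t-u)^2$, which is (i). For $t\ge s$ that factor is at most $2$, which gives (ii).

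For (iii), note that $\partial_s\psi(s,t)=4s\ln(s/t)$. If $s\le t$, then $s\ln(t/s)\le t-s$. If $t<s\le1$, then
\[
s\ln(s/t)=(s-t)\ln(s/t)+t\ln(s/t)\le(s-t)(\ln(1/\eta)+1).
\]
So $|\partial_s\psi|\le K|s-t|$ on $[0,1]$. With $e=|s-s'|$,
\[
\psi(s',t)-\psi(s,t)\le Ke(|s-t|+e)\le\theta(s-t)^2+\Big(\frac{K^2}{4\theta}+K\Big)e^2\le\theta\psi(s,t)+\frac{K^2e^2}\theta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Divide each side of $Y$ into $M=\lceil16\sqrt{2d}\rceil$ equal parts, and let $\Gamma(Y)$ be the resulting grid. We choose $q\in\Gamma(Y)$ one coordinate at a time.

If $z_c$ is outside the range of $Y$ in coordinate $c$, let $q_c$ be the nearer end of the range. Then $\psi(z_c,q_c)\le\psi(z_c,y_c)$ by Lemma~\ref{lem:psi}(i). Otherwise round $z_c$ \emph{up} to the grid. Then $\psi(z_c,q_c)\le2(h/M)^2$ by Lemma~\ref{lem:psi}(ii). Hence
\[
\Psi(z,q)\le\Psi(z,y)+(h/16)^2\le\Psi(z,y)+\|y-o\|^2\le\Psi(z,o).
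\]
The last step is Lemma~\ref{lem:psi}(i), since each $y_c$ lies between $z_c$ and $o_c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Use the quadtree with root $[0,2)^d$. A cube is \emph{live} if it contains at least two points. By \eqref{eq:gap}, live cubes occur on at most $H=\lceil2\log_2N\rceil+3$ levels. The \emph{score} of a live cube of side $\ell$ is $\ell^2$ times the weight of its points. Put
\[
\Lambda=\lceil c_d(H/\delta)^3\rceil,\qquad t=2Hm(2\Lambda+2)^d,
\]
where $c_d$ is a large constant. Starting from the root, split a live leaf of largest score, and do this $t$ times. The groups are the point sets of the nonempty leaves, so there are at most $2^dt$ of them. Each point takes part in at most $H$ splits, which gives the running time. If at some point no live leaf remains, the groups are singletons and we are done.

{\bf The groups are small.}
Let $\tau>0$ be the largest score of a remaining live leaf. Scores decrease down the tree, so every cube that was split has score at least $\tau$. Fix $m$ optimal centers. On the level of side $\ell$, at most $m(2\Lambda+2)^d$ cubes come within distance $\Lambda\ell$ of a center. By Lemma~\ref{lem:psi}(i), every other split cube on that level contributes at least $\Lambda^2\tau$ to $L_m$. Hence $t\le t/2+HL_m/(\Lambda^2\tau)$. Summing over the groups $A$,
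\begin{equation}\label{eq:diam}
\sum_Aw(A)\,\mathrm{diam}(A)^2\le2^dt\tau\le2^{d+1}HL_m/\Lambda^2 ,
\end{equation}
where $\mathrm{diam}(A)$ is the $\ell_\infty$ diameter of the points $z_x$, $x\in A$.

{\bf Keeping the groups whole.}
Take $k\ge m$ optimal centers in $[0,1]^d$, and raise every coordinate below $\eta=N^{-3}/\Lambda$ to $\eta$. Call the resulting set $O$. Since $\psi(s,\eta)\le\psi(s,u)+\eta^2$ for $u\le\eta$, its cost is at most $L_k+d\eta^2$. By \eqref{eq:gap} and $m<n$, we have $\eta^2\le16L_m/\Lambda^2$.

In each group, find the member $x$ with the least $\Psi(z_x,O)$, and assign the whole group to its center. Apply Lemma~\ref{lem:psi}(iii) with $\theta=\delta/3$, and then \eqref{eq:diam}. The loss is at most
\[
(1+\delta/3)L_k+\frac{32d}{\Lambda^2}L_m+\frac{3dK^2\,2^{d+1}H}{\delta\Lambda^2}L_m,
\qquad K=4+12\ln N+4\ln\Lambda .
\]
For large $c_d$, each of the last two terms is at most $\delta L_m/3$. Since $L_k\le L_m$, the total is at most $L_k+\delta L_m$.
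\end{proof}

\end{document}
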